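# Splitting Rank, Breakdown and Uniqueness of the Busemann Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chang and Mostajeran extended Tukey's median to Hadamard manifolds by replacing halfspaces with horoballs. They asked for the exact breakdown point of the resulting *Busemann median*, and whether it is generically unique in the presence of flats. We answer both questions. On every Hadamard manifold, we compute the breakdown point of every distribution with a positive density. On real-analytic Hadamard manifolds with cocompact isometry group, including all symmetric ones, the worst case is exactly $1/(s+1)$. Here the *splitting rank* $s$ is the largest dimension of a convex subset that splits off a line. The same invariant bounds the dimension of the median set by $s-1$. On symmetric spaces of noncompact type and on positive-definite matrices, this bound is attained on a nonempty open set of densities. Among symmetric spaces, generic uniqueness holds only in the flat and rank-one cases. We also show that on positive-definite matrices no choice of sample Busemann median is consistent, even for Riemannian Gaussian data, and that on higher-rank spaces of noncompact type the depth does not determine the heat kernel measure.

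## 1. Introduction

### 1.1 The Euclidean benchmark

The Tukey median in $\mathbb R^d$ is unique for sufficiently regular densities [14]. Its breakdown point is at least $1/(d+1)$, and equals $1/3$ for centrally symmetric densities [5]. Liu, Zuo and Wang [13] expressed the exact finite-sample breakdown point through the maximal depths of hyperplane projections of the data. Tukey depth does not determine every distribution [15], but it determines those with smooth depth contours, including Gaussians [12].

### 1.2 The manifold problem and related work

On a Hadamard manifold $X$ of dimension $d$, Jiang, Chang and Mostajeran [10] define the horospherical depth
$$D(z;P)=\inf_{\xi\in\partial X}P(H^+_{\xi,z}),\qquad H^+_{\xi,z}=\{x:B_\xi(x)\ge B_\xi(z)\},$$
where $B_\xi$ is a Busemann function. The set $\mu_*(P)$ of its maximizers is the Busemann median. They prove a centerpoint theorem, uniqueness in strictly negative curvature, and the lower bound $1/(d+2)$ for the breakdown point. Breakdown lower bounds are also known for metric halfspace depth [4].

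Two problems are posed in [10, Section 10]. One asks whether the exact breakdown point is the Euclidean value $1/(d+1)$. The other concerns uniqueness in higher rank, where the authors expect generic measures to have a unique median. Higher rank includes one of their two model spaces, the positive-definite matrices $\mathbb S_p^+$ with the affine-invariant metric.

### 1.3 Parallel sets as intrinsic projections

Outliers escaping in a direction $\zeta$ can be rejected only by horoballs that contain rays to $\zeta$. Far along these rays, their mutual distances stabilize and they form a family of parallel lines. The cross-section of this family plays the role of the hyperplane projection in [13].

The same cross-sections govern uniqueness, because two opposite horoballs touch along one. In $\mathbb R^d$ such contact is destroyed by tilting the halfspaces, which is the idea behind Dupin's theorem (see [16]). In higher rank, the mass outside a horoball has a corner as a function of direction at singular directions. Every small tilt of the direction's type can then increase the mass, and the contact survives perturbation of the distribution.

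### 1.4 Main contributions and scope

Let $s(X)$ be the largest dimension of the set of lines parallel to a given line, viewed as a subset of $X$. For symmetric spaces this is the splitting rank of Wang [18]. If $X$ is a symmetric space of noncompact type or $\mathbb S_p^+$, our results give
$$\inf_P\varepsilon_{\rm bd}(P)=\frac1{s(X)+1},\qquad \max_P\dim\mu_*(P)=s(X)-1,$$
where $P$ ranges over distributions with positive density. Table 1 gives the hypotheses of each result.

**Table 1. Scope of the results.**

| Result | Geometry | Measure |
|---|---|---|
| Exact breakdown formula (Thm. 3.1) | Hadamard | Positive density |
| Worst case $1/(s+1)$ (Thm. 3.2) | Cocompact, analytic | Positive density |
| Worst case $1/(d+1)$ (Prop. 3.3) | Symmetric, rank $\ge2$ | Arbitrary |
| $\dim\mu_*\le s-1$ (Thm. 4.1) | Cocompact | Positive density |
| Stable nonuniqueness (Thms. 4.2, 4.3) | Symmetric, nonflat, rank $\ge2$ | Open set of densities |
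| Inconsistency (Thm. 5.1) | $Y\times\mathbb R$, including $\mathbb S_p^+$ | Regular, near central symmetry |
| Nonidentifiability (Thm. 5.2) | Noncompact type, rank $\ge2$ | Heat kernel |

### 1.5 Organization

Section 2 fixes the geometric background. Sections 3 and 4 treat breakdown and uniqueness. Section 5 concerns sampling and identifiability. Section 6 gives examples, and Section 7 lists open problems. Full proofs are in the appendices.

## 2. Busemann functions, parallel sets, and the Tits boundary

### 2.1 Depth and breakdown

Fix $o\in X$ and normalize $B_\xi(o)=0$. Each $B_\xi$ is convex and $C^2$ with unit gradient. It depends continuously on $\xi$ in the compact visual boundary $\partial X$, uniformly on compact sets. For $0\ne v\in T_oX$, let $\xi_v$ be the endpoint of the ray in direction $v$, and put $B_v=|v|B_{\xi_v}$. Write
$$S(\xi,t)=P(B_\xi\ge t),\qquad F(z,\xi)=S(\xi,B_\xi(z)),\qquad F(z,v)=F(z,\xi_v).$$
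A minimizer of $F(z,\cdot)$ is a *least favorable direction* at $z$.

For every Borel probability measure, $D$ vanishes at infinity, its maximum $D_*$ is at least $1/(d+1)$, and $\mu_*$ is nonempty, compact and convex [10, Sections 3 and 5]. As in [10], $\varepsilon_{\rm bd}(P)$ is the infimum of those $\varepsilon$ for which
$$\bigcup_Q\mu_*\big((1-\varepsilon)P+\varepsilon Q\big)$$
is unbounded, where $Q$ ranges over all probability measures.

### 2.2 Tits angles and parallel sets

Let $\angle$ be the angular metric on $\partial X$. Its topology is finer than the visual topology, and points at angle less than $\pi$ are joined by a geodesic [2, II.9]. If $\gamma$ is a ray to $\zeta$, then $B_\eta(\gamma(t))/t\to-\cos\angle(\eta,\zeta)$ [11, Section 3.1]. Set
$$A(\zeta)=\{\eta:\angle(\eta,\zeta)\le\pi/2\}.$$
By convexity, $\eta\in A(\zeta)$ if and only if $B_\eta$ is bounded above on a ray to $\zeta$. In that case it is nonincreasing on every such ray.

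The union of the lines parallel to a line $\ell$ is a closed convex set $Y_\ell\times\mathbb R$ [2, II.2.14]. We call $Y_\ell$ its *cross-section* and define
$$s(X)=1+\max_\ell\dim Y_\ell .$$
If $X$ is real analytic, parallel sets are complete totally geodesic submanifolds without boundary [1, Section 2]. We call $X$ *cocompact* if its isometry group acts cocompactly.

We use Helly's theorem in the following form [9]. In a CAT(0) space of topological dimension at most $m$, finitely many convex sets have a common point if every $m+1$ of them do.

### 2.3 Symmetric spaces

A symmetric Hadamard manifold is a product $Y\times\mathbb R^q$, with $Y$ of noncompact type or a point. Let $K$ be the stabilizer of $o$ in the transvection group. Let $\mathfrak a\subset T_oX$ be tangent to a maximal flat, and let $r=\dim\mathfrak a$. Fix a closed Weyl chamber $\mathfrak c$, with positive roots $\alpha$ and root spaces $\mathfrak p_\alpha$ of dimensions $m_\alpha$. The following facts are standard [6, 7].

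**(S1)** $T_oX=K\mathfrak c=\mathfrak a\oplus\bigoplus_\alpha\mathfrak p_\alpha$. The Iwasawa projection $\varpi:X\to\mathfrak a$, given by $\varpi(e^Ano)=A$, is smooth, and
$$B_{kH}(x)=-\langle H,\varpi(k^{-1}x)\rangle\qquad(k\in K,\ H\in\mathfrak c).$$
The direction $kH$ is *regular* if $H$ is interior to $\mathfrak c$.

**(S2)** At $o$, the Hessian of $B_H$ is zero on $\mathfrak a$ and is $\alpha(H)$ times the identity on $\mathfrak p_\alpha$. The Laplacian of $B_{kH}$ is the constant $h(kH)=\sum_\alpha m_\alpha\alpha(H)$.

**(S3)** The parallel set in direction $H$ is $\exp\mathfrak p^H$, where $\mathfrak p^H=\mathfrak a\oplus\bigoplus_{\alpha(H)=0}\mathfrak p_\alpha$. The orthogonal complement of $\mathfrak p^H$ is $T_H(KH)$. Each vector of $\mathfrak p^H$ is tangent, together with $H$, to a maximal flat. The $K$-orbits in $X$ meet maximal flats through $o$ orthogonally.

Fix a sufficiently large constant $\Lambda=\Lambda(X)$ and put
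$$\|g\|=\sup_xe^{\Lambda\operatorname{dist}(o,x)}\big(|g|+|\nabla g|+|\nabla^2g|\big)(x).$$
A *regular density* is a positive $C^2$ probability density of finite norm. Open sets of densities refer to this norm.

Let $\mathcal N(p,\sigma^2)$ be the heat kernel measure, that is, the law at time $\sigma^2$ of Brownian motion started at $p$. Gaussian heat kernel bounds and interior parabolic estimates show that its density is regular. By (S2) and Itô's formula, for unit $v$,
$$(B_v)_\#\mathcal N(p,\sigma^2)\ \text{ is normal with mean } B_v(p)+\tfrac12\sigma^2h(v)\text{ and variance }\sigma^2. \tag{1}$$

## 3. The exact breakdown point

### 3.1 A formula on every Hadamard manifold

Define
$$\kappa_\zeta(P)=\sup_{z\in X}\ \inf_{\eta\in A(\zeta)}P(H^+_{\eta,z}),\qquad \kappa(P)=\inf_{\zeta\in\partial X}\kappa_\zeta(P).$$

**Theorem 3.1 (Exact breakdown).** *Let $P$ have a positive density on a Hadamard manifold. Then*
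$$\varepsilon_{\rm bd}(P)=\frac{\kappa(P)}{1+\kappa(P)}.$$
*Above this level, a single contaminating atom moving along a suitable ray sends all medians to infinity. Moreover, $\varepsilon_{\rm bd}(P_n)\to\varepsilon_{\rm bd}(P)$ whenever $P_n\to P$ weakly. In particular, this holds almost surely for empirical measures.*

In $\mathbb R^d$, $\kappa_\zeta$ is the maximal Tukey depth of the projection along $\zeta$, and the formula is the population form of [13]. On a visibility manifold, $A(\zeta)=\{\zeta\}$ and the formula gives $1/2$.

### 3.2 The worst case

**Theorem 3.2 (Splitting rank).** *Let $X$ be a cocompact Hadamard manifold. Every $P$ with a positive density satisfies*
$$\varepsilon_{\rm bd}(P)\ge\frac1{s(X)+1}.$$
*If $X$ is also real analytic, the right-hand side is the infimum over smooth positive densities.*

Equality thus holds on all homogeneous Hadamard manifolds, and on universal covers of closed analytic manifolds of nonpositive curvature.

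### 3.3 Why full support is needed

For compactly supported distributions, a remote outlier can tie with the central medians at a lower contamination level.

**Proposition 3.3.** *On every Hadamard manifold, every Borel probability measure satisfies $\varepsilon_{\rm bd}(P)\ge1/(d+1)$. On every symmetric space of rank at least two, equality holds for some smooth compactly supported density.*

## 4. Uniqueness and the dimension of the median set

### 4.1 Upper bounds

**Theorem 4.1.** *Let $P$ have a positive density.*

1. *If $X$ is cocompact, then $\dim\mu_*(P)\le s(X)-1$.*
2. *Suppose $X$ is symmetric and the density is regular. If some least favorable direction at a relative interior point of $\mu_*(P)$ is regular, then $\mu_*(P)$ is a single point.*

### 4.2 Stable nonuniqueness

Singular directions have measure zero in the boundary. Nevertheless, they are least favorable for open sets of distributions.

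**Theorem 4.2.** *On every symmetric space of noncompact type, $\dim\mu_*(P)=s(X)-1$ for all densities in a nonempty open set of regular densities.*

With a Euclidean factor, nonuniqueness occurs near every centrally symmetric regular density.

**Theorem 4.3.** *Let $X=Y\times\mathbb R^q$, with $q\ge1$ and $Y$ of noncompact type. Let $f_0$ be a regular density invariant under the geodesic symmetry at $o$. There is an open ball $V\subset Y$ such that, for every regular density sufficiently close to $f_0$,*
$$\mu_*(P)\supset V\times\{t_*\},$$
*where $t_*$ is a Tukey median of the Euclidean marginal of $P$.*

**Corollary 4.4.** *For a symmetric Hadamard manifold, the following are equivalent.*

1. *The median is unique for all regular densities.*
2. *The median is unique for a dense set of regular densities.*
3. *The manifold is flat or has rank one.*

It is suggested in [10, Section 10.2] that one might use only directions of a fixed regular type. For self-opposite types, meaning $-e\in Ke$, the next result shows that this does not restore uniqueness.

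**Corollary 4.5.** *Let $X$ be of noncompact type and let $e$ be any unit vector. Restrict the infimum defining the depth to $Ke\cup K(-e)$. For a nonempty open set of regular densities, the set of maximizers has dimension at least $r-1$.*

## 5. Empirical convergence and identifiability

A large population median set would be less troublesome if the sample medians selected its center. They need not do so. Here $P_n$ is the empirical measure of $n$ independent observations from $P$.

**Theorem 5.1 (Inconsistency).** *In Theorem 4.3, take $q=1$. The ball $V$ and the neighborhood of $f_0$ can be chosen so that, for every $y_0\in V$ and $\rho>0$,*
$$\liminf_{n\to\infty}\Pr\big(\mu_*(P_n)\subset B(y_0,\rho)\times\mathbb R\big)>0.$$
*Consequently, no selection $\theta_n\in\mu_*(P_n)$ converges in probability to a point.*

The preference for singular directions also hides information about the distribution.

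**Theorem 5.2 (Nonidentifiability).** *Let $X$ be of noncompact type and rank at least two. There is a probability measure $Q\ne\mathcal N(o,1)$ with a smooth positive density, agreeing with $\mathcal N(o,1)$ outside a ball, such that*
$$D(z;Q)=D(z;\mathcal N(o,1))\qquad\text{for all }z\in X.$$

## 6. Examples

The values of $s$ in Table 2 follow from (S3). The last two columns are taken over regular densities, with $a,b,p\ge2$.

**Table 2. Model spaces.**

| Space | $s$ | Worst breakdown point | Largest $\dim\mu_*$ |
|---|---|---|---|
| $\mathbb R^d$ | $d$ | $1/(d+1)$ | $0$ |
| Rank one | $1$ | $1/2$ | $0$ |
| $\mathbb H^a\times\mathbb H^b$, $a\ge b$ | $a+1$ | $1/(a+2)$ | $a$ |
| $\mathrm{SL}_p(\mathbb R)/\mathrm{SO}_p$ | $p(p-1)/2$ | $2/(p^2-p+2)$ | $p(p-1)/2-1$ |
| $\mathbb S_p^+$ | $p(p+1)/2$ | $2/(p^2+p+2)$ | $p(p+1)/2-1$ |

The space $\mathbb S_p^+$ is $(\mathrm{SL}_p(\mathbb R)/\mathrm{SO}_p)\times\mathbb R$, with last coordinate proportional to $\log\det$. Consider a Riemannian Gaussian, with density proportional to $\exp(-\operatorname{dist}(I,x)^2/2\sigma^2)$. Every determinant-one matrix near $I$ is a median, and no tie-breaking rule makes the sample median consistent.

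Its breakdown point is exactly $1/3$. Indeed, symmetry gives $\kappa\ge D_*\ge1/2$. For $\zeta$ in the boundary of the first factor, $A(\zeta)$ contains both ends of the line factor, so $\kappa_\zeta\le1/2$.

## 7. Discussion

### 7.1 Dimension, rank, and splitting rank

The worst-case breakdown point is in general neither $1/(d+1)$ nor $1/(r+1)$. For example, $\mathbb H^{10}\times\mathbb H^{10}$ has dimension $20$, rank $2$, and worst-case breakdown point $1/12$ over positive densities. Likewise, flats alone do not obstruct uniqueness, as $\mathbb R^d$ shows. The median sets in Theorems 4.2 and 4.3 spread along curved cross-sections of parallel sets.

### 7.2 Open problems

**Smooth metrics.** Sharpness in Theorem 3.2 is proved only for analytic metrics. In general, a cross-section may have boundary and too few directions at infinity.

**Sampling without a line factor.** Theorem 5.1 does not cover the distributions in Theorem 4.2. The limiting behavior of their sample medians remains to be determined.

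## References

1. W. Ballmann, M. Gromov and V. Schroeder. *Manifolds of Nonpositive Curvature*. Birkhäuser, 1985.
2. M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
3. J. Cheeger and D. Gromoll. On the structure of complete manifolds of nonnegative curvature. *Ann. of Math.* 96 (1972).
4. X. Dai and S. Lopez-Pintado. Tukey's depth for object data. *J. Amer. Statist. Assoc.* 118 (2023).
5. D. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20 (1992).
6. P. Eberlein. *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press, 1996.
7. S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
8. S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.
9. S. Ivanov. On Helly's theorem in geodesic spaces. *Electron. Res. Announc. Math. Sci.* 21 (2014).
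10. Y. Jiang, X. Chang and C. Mostajeran. Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242.
11. M. Kapovich, B. Leeb and J. Millson. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. *J. Differential Geom.* 81 (2009).
12. L. Kong and Y. Zuo. Smooth depth contours characterize the underlying distribution. *J. Multivariate Anal.* 101 (2010).
13. X. Liu, Y. Zuo and Q. Wang. Finite sample breakdown point of Tukey's halfspace median. *Sci. China Math.* 60 (2017).
14. I. Mizera and M. Volauf. Continuity of halfspace depth contours and maximum depth estimators. *J. Multivariate Anal.* 83 (2002).
15. S. Nagy. Halfspace depth does not characterize probability distributions. *Statist. Papers* 62 (2021).
16. Z. Patáková, M. Tancer and U. Wagner. Barycentric cuts through a convex body. arXiv:2003.13536.
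17. A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
18. S. Wang. On splitting rank of non-compact type symmetric spaces and bounded cohomology. *J. Topol. Anal.* 12 (2020).

## Appendix A. Useful lemmas

Positive constants $c,C$ may change from line to line.

**Lemma A.1.** *If $P$ has a density, then $S$ is continuous on $\partial X\times[-\infty,\infty]$. If $P_n\to P$ weakly, then $P_n(B_\xi\ge t)\to S(\xi,t)$ uniformly. If the density is positive, $S$ is strictly decreasing in $t$.*

*Proof.* Suppose $(\xi_n,t_n)\to(\xi,t)$. Since $B_{\xi_n}\to B_\xi$ locally uniformly, $(B_{\xi_n})_\#P_n\to(B_\xi)_\#P$ weakly. The limit has no atoms, because horospheres have zero volume. Hence $P_n(B_{\xi_n}\ge t_n)\to S(\xi,t)$. The constant sequence $P_n=P$ gives continuity, and compactness gives uniformity. The last assertion holds because every slab $\{t<B_\xi<t'\}$ is open and nonempty. ∎

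**Lemma A.2.** *Let $v_1,\dots,v_m\in T_oX$, $m\ge2$, have sum zero, and suppose any $m-1$ of them are linearly independent. The open sets*
$$O_i=\{x:B_{v_j}(x)<0\text{ for all }j\ne i\}$$
*are nonempty and pairwise disjoint. For every $z$, there is $j$ such that $H^+_{\xi_{v_j},z}$ misses every $O_i$ with $i\ne j$.*

*Proof.* Choose $w$ with $\langle v_j,w\rangle>0$ for $j\ne i$. Since $\nabla B_{v_j}(o)=-v_j$, the point $\exp_o(\tau w)$ lies in $O_i$ for small $\tau>0$. The convex function $\sum_jB_{v_j}$ vanishes at $o$ together with its gradient, so it is nonnegative. Thus every $z$ has $B_{v_j}(z)\ge0$ for some $j$. This gives both remaining claims. ∎

**Lemma A.3.** *Let $X$ be symmetric and let $g$ be $C^2$ with $\|g\|<\infty$. Then*
$$S_g(k,H,t)=\int_{\{-\langle H,\varpi(k^{-1}x)\rangle\ge t\}}g\,d\mathrm{vol}$$
*is $C^2$ on $K\times(\mathfrak a\setminus\{0\})\times\mathbb R$. On compact sets, its $C^2$ norm is at most $C\|g\|$. If $g>0$, then $\partial_tS_g<0$.*

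*Proof.* In the Iwasawa coordinates $e^Ano$, volume is $dA\,dn$. Hence $S_g$ is the integral over the Euclidean halfspace $\{-\langle H,A\rangle\ge t\}$ of
$$R_g(k,A)=\int_Ng(ke^Ano)\,dn .$$
Differentiation in $(k,A)$ applies Killing fields to $g$. These fields and their covariant derivatives grow at most exponentially, since they restrict to Jacobi fields along geodesics.

The distance $\operatorname{dist}(o,e^Ano)$ is at least $|A|$, and at least $\operatorname{dist}(o,no)-|A|$. It is therefore at least $\frac13(|A|+\operatorname{dist}(o,no))$. Volume growth is at most exponential. For large $\Lambda$, it follows that $R_g$ is $C^2$, with derivatives up to order two bounded by $C\|g\|e^{-|A|}$.

Locally in $(H,t)$, the halfspace is the image of a fixed halfspace under a smooth family of rigid motions. We may therefore differentiate twice under the integral. Finally, $-\partial_tS_g$ is a positive multiple of a hyperplane integral of $R_g$. ∎

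## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 3.1

Let $P_n\to P$ weakly. We prove $\varepsilon_{\rm bd}(P_n)\to\kappa/(1+\kappa)$, which includes the case $P_n=P$.

**Step 1: the lower bound.** Fix $\varepsilon_0<\kappa/(1+\kappa)$. Suppose $\varepsilon_{\rm bd}(P_n)<\varepsilon_0$ along a subsequence. Then there are $\varepsilon_n<\varepsilon_0$, measures $R_n=(1-\varepsilon_n)P_n+\varepsilon_nQ_n$, and medians $z_n\in\mu_*(R_n)$ leaving every compact set. We may assume $z_n\to\zeta\in\partial X$. By Lemma A.1 and vanishing at infinity,
$$D_*(R_n)\le D(z_n;P_n)+\varepsilon_0=\varepsilon_0+o(1). \tag{2}$$
Choose $x$ such that $\beta=\min_{\eta\in A(\zeta)}F(x,\eta)$ satisfies $(1-\varepsilon_0)\beta>\varepsilon_0$. By Lemma A.1,
$$c_0=\min_{\eta\in\partial X}P\big(B_\eta(x)\le B_\eta<B_\eta(x)+1\big)>0.$$

We split the directions into two classes. If $B_\eta(z_n)\ge B_\eta(x)+1$, then $H^+_{\eta,x}$ contains the disjoint union of $H^+_{\eta,z_n}$ and the slab above. Uniformly over these directions,
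$$R_n(H^+_{\eta,x})\ge D_*(R_n)+(1-\varepsilon_0)c_0-o(1). \tag{3}$$

Now suppose $B_{\eta_n}(z_n)<B_{\eta_n}(x)+1$ and $\eta_n\to\eta$. By convexity, $B_{\eta_n}\le B_{\eta_n}(x)+1$ on $[x,z_n]$. These segments converge to the ray from $x$ to $\zeta$. So $B_\eta$ is bounded above on that ray, and $\eta\in A(\zeta)$. By compactness and Lemma A.1, uniformly over the second class,
$$R_n(H^+_{\eta,x})\ge(1-\varepsilon_0)\beta-o(1). \tag{4}$$
Together, (2)–(4) give $D(x;R_n)>D_*(R_n)$ for large $n$, a contradiction.

**Step 2: the upper bound.** Fix $\varepsilon>\kappa/(1+\kappa)$. Choose $\zeta$ and $\beta>\kappa_\zeta$ with $(1-\varepsilon)\beta<\varepsilon$, and let $\gamma$ be a ray to $\zeta$.

For each $z$ there is $\eta\in A(\zeta)$ with $F(z,\eta)<\beta$. Moving $\eta$ slightly along the angular geodesic to $\zeta$, we may assume $\angle(\eta,\zeta)<\pi/2$. Then $B_\eta(\gamma(t))\to-\infty$. By continuity, the same $\eta$ works in a neighborhood of $z$, so finitely many directions suffice on any compact set $E$.

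By Lemma A.1, for all large $n$, the inequality $F(z,\eta)<\beta$ implies $(1-\varepsilon)P_n(H^+_{\eta,z})<\varepsilon$. The threshold for $n$ is independent of $z$, $\eta$ and $E$. Fix such an $n$. For large $t$, every point of $E$ has depth less than $\varepsilon$ under $(1-\varepsilon)P_n+\varepsilon\delta_{\gamma(t)}$. The atom has depth at least $\varepsilon$, so no median lies in $E$. ∎

### B.2 Proof of Theorem 3.2

Write $s=s(X)$. For the lower bound, it suffices to prove $\kappa_\zeta\ge1/s$ for every $\zeta$.

**Step 1: horoballs with common rays.** Fix $0<\beta<\beta'<1/s$. For $\eta\in A(\zeta)$, let $C_\eta$ be the closed horoball centered at $\eta$ with mass $1-\beta'$. By Lemma A.1, there is $\delta>0$, independent of $\eta$, such that $F(z,\eta)\ge\beta$ on the closed $\delta$-neighborhood $C_\eta^\delta$.

Choose $R$ with $P(B(o,R))>s\beta'$. Any $s$ of the $C_\eta$ have a common point in $B(o,R)$, and hence contain the ray from that point to $\zeta$. At each time, this ray is within $R$ of the ray $\gamma$ from $o$ to $\zeta$.

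**Step 2: passing to a parallel set.** We claim that, for some $T$, any $d+1$ of the sets
$$C_\eta^\delta\cap\overline B(\gamma(T),R+1),\qquad\eta\in A(\zeta), \tag{5}$$
intersect. Otherwise, for each integer $T=n$, choose offending horoballs $C_{0,n},\dots,C_{d,n}$. Choose isometries $g_n$ taking $\gamma(n)$ into a fixed compact set.

Along a subsequence, $g_n\gamma(n+\cdot)$ converges to a line $\ell$. For each $s$-element set $I\subset\{0,\dots,d\}$, take the common ray from Step 1, shift time by $n$, and apply $g_n$. We may assume that these rays converge to a line $\ell_I$, parallel to $\ell$ and within distance $R$ of it.

The set $C_i^\infty=\{x:\operatorname{dist}(x,g_nC_{i,n})\to0\}$ is convex and contains $\ell_I$ whenever $i\in I$. In the cross-section $Y_\ell$ through $\ell(0)$, consider the convex sets
$$E_i=\{y:\{y\}\times\mathbb R\subset C_i^\infty,\ \operatorname{dist}(y,\ell(0))\le R\}.$$
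Any $s$ of them intersect, and $\dim Y_\ell\le s-1$. Helly's theorem gives a common point $y$. For large $n$, the point $g_n^{-1}y$ lies in all the offending sets (5). This contradiction proves the claim.

The sets (5) are compact and convex, so Helly's theorem in $X$ gives a point in all of them. Thus $\kappa_\zeta\ge\beta$. Let $\beta\uparrow1/s$.

**Step 3: sharpness.** For $s=1$, use $\kappa\le1$. Otherwise, analyticity gives a complete totally geodesic $Y\times\mathbb R$ with $\dim Y=s-1$. Place $o$ in it, and let $\zeta$ be an end of the line factor. Let $v_1,\dots,v_s\in T_oY$ be the vertices of a regular simplex centered at zero. Their endpoints lie in $A(\zeta)$.

Given $\tau>0$, choose a smooth positive density assigning mass at least $(1-\tau)/s$ to each set $O_i$ of Lemma A.2. On a symmetric space it can be chosen regular. The lemma gives $\kappa_\zeta\le1/s+\tau$. Apply Theorem 3.1 and let $\tau\downarrow0$. ∎

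### B.3 Proof of Proposition 3.3

Every median $z$ of $(1-\varepsilon)P+\varepsilon Q$ satisfies $1/(d+1)\le D(z;P)+\varepsilon$. For $\varepsilon<1/(d+1)$, this confines $z$ to a bounded set independent of $Q$.

Now let $X$ be symmetric with $r\ge2$. Choose a nonzero $Z\in\mathfrak a$ not proportional to any root vector, and put $\zeta=\xi_Z$. The cone
$$\mathcal C=\{v\ne0:\angle(\xi_v,\zeta)<\pi/2\}$$
contains an open halfspace of $\mathfrak a$. For each root $\alpha$, it therefore contains some $H\in\ker\alpha$. If $w\in\mathfrak p_\alpha$, then $H$ and $H+\tau w$ are tangent to a common flat. Their Tits angle tends to zero with $\tau$, so $H+\tau w\in\mathcal C$ for small $\tau$. Hence $\mathcal C$ spans $T_oX$.

Choose a basis $v_1,\dots,v_d$ in $\mathcal C$, put $v_0=-\sum_{j\ge1}v_j$, and apply Lemma A.2. A ray $\gamma$ from a point of $O_0$ to $\zeta$ remains in $O_0$. Let $P$ have a smooth compactly supported density giving mass $1/d$ to each of $O_1,\dots,O_d$. Under $(dP+\delta_{\gamma(t)})/(d+1)$, every point has depth at most $1/(d+1)$. The atom $\gamma(t)$ is therefore a median for every $t$. ∎

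## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 4.1

The convex set $M=\mu_*(P)$ is the closure of a totally geodesic submanifold, its relative interior [3, Theorem 1.6]. Let $z$ be a relative interior point, and let $\xi$ be least favorable at $z$. For $y\in M$, we have $F(y,\xi)\ge D_*=F(z,\xi)$. Lemma A.1 gives $B_\xi(y)\le B_\xi(z)$. A convex function with a relative interior maximum is constant, so $B_\xi$ is constant on $M$.

**Part 1.** Let $\gamma_x$ be the ray from $x\in M$ to $\xi$. For distinct $x,y\in M$, both rays are orthogonal to $[x,y]$. Thus $\operatorname{dist}(\gamma_x(t),\gamma_y(t))$ is convex and bounded, with initial derivative zero. It is therefore constant.

Move $\gamma_z(n)$ into a fixed compact set by isometries $g_n$. By Arzelà–Ascoli, a subsequence of the maps $(x,t)\mapsto g_n\gamma_x(n+t)$ converges to a family of parallel lines $\ell_x$. The map $x\mapsto\ell_x(0)$ is isometric. Its image lies on one horosphere centered at $\ell_z(\infty)$, and hence in one cross-section. So $\dim M\le s(X)-1$.

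**Part 2.** Let $\xi=\xi_{kH}$, with $H$ interior to $\mathfrak c$, and let $t$ be the value of $B_{kH}$ on $M$. This direction is least favorable at every $y\in M$. With $f$ the density, differentiation in $H$ gives
$$\nabla_HS_f(k,H,t)=\partial_tS_f(k,H,t)\,\varpi(k^{-1}y).$$
By Lemma A.3, $\varpi(k^{-1}y)$ is constant on $M$. Hence every $B_{kH'}$ with $H'\in\mathfrak c$ is constant on $M$.

A vector tangent to a segment in $M$ is then orthogonal to the gradients of all these functions. It also lies in the kernel of the Hessian of $B_{kH}$. By (S1), (S2) and homogeneity, those gradients span that kernel. So the vector is zero. ∎

### C.2 Proof of Theorem 4.2

In rank one, apply Theorem 4.1. Assume $r\ge2$. By (S3), there is a unit vector $e$ on an extreme ray of $\mathfrak c$ with $\dim\mathfrak p^e=s(X)$.

**Step 1: the model.** Put $\gamma(t)=\exp_o(te)$, $p_\pm=\gamma(\pm1)$, and
$$P_0=\tfrac12\mathcal N(p_+,\sigma^2)+\tfrac12\mathcal N(p_-,\sigma^2).$$
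The geodesic symmetry at $o$ preserves $P_0$ and exchanges $e$ and $-e$. Let $\Phi$ be the standard normal distribution function, and set
$$\psi(x,\delta)=\tfrac12\big(\Phi(\delta+x)+\Phi(\delta-x)\big).$$
For $\delta>0$, this function is even in $x$, with $\partial_\delta\psi>0$ and with $\partial_x\psi<0$ when $x>0$.

Write $F_0$ for $F$ under $P_0$. For unit $v$, (1) gives $F_0(o,v)=\psi(x(v),\delta(v))$, where
$$x(v)=\frac{B_v(p_-)-B_v(p_+)}{2\sigma},\qquad \delta(v)=\frac{\sigma h(v)}2+\frac{B_v(p_-)+B_v(p_+)}{2\sigma}.$$
Convexity gives $\delta(v)\ge\sigma h(v)/2>0$.

To bound $x(v)$, put $u(t)=\nabla B_v(\gamma(t))+\gamma'(t)$. The Hessian of $B_v$ is uniformly bounded and annihilates $\nabla B_v$. So $D_tu=(\operatorname{Hess}B_v)u$, and $|u(t)|\ge c|v-e|$ on $[-1,1]$. Therefore
$$\sigma x(v)=1-\tfrac14\int_{-1}^1|u|^2\,dt\le1-c|v-e|^2.$$
The same argument applies to $-x(v)$ and $-e$. With $\theta(v)=\min_\pm|v\mp e|$, we obtain
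$$F_0(o,v)\ge\psi\Big(\frac{1-c\,\theta(v)^2}{\sigma},\frac{\sigma h(v)}2\Big), \tag{6}$$
with equality at $\pm e$. Here $c$ is independent of $\sigma$.

**Step 2: the corner.** Let $\Gamma$ be the cone of $w\in\mathfrak a\cap e^\perp$ such that $\alpha(w)\ge0$ for all simple roots vanishing on $e$. Near $e$, the vectors of $\mathfrak c$ are the positive multiples of $e+w$ with $w\in\Gamma$ small.

Those simple roots span $\mathfrak a\cap e^\perp$. Their reflections preserve the linear form $\sum_{\alpha(e)>0}m_\alpha\alpha$, which consequently vanishes on $\mathfrak a\cap e^\perp$. Thus, for small $w\in\Gamma$,
$$h(e+w)-h(e)=\sum_{\alpha(e)=0}m_\alpha\alpha(w)\ge c|w|.$$
Normalizing $e+w$ changes this by $O(|w|^2)$, so
$$h\Big(\frac{e+w}{|e+w|}\Big)\ge h(e)+c|w|. \tag{7}$$
In particular, there is $\theta_0>0$ such that $h(v)\ge h(e)$ when $\theta(v)\le\theta_0$.

For fixed $\lambda,b>0$,
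$$\sigma^2\log\big(\psi(\lambda/\sigma,\sigma b)-\tfrac12\big)\to-\lambda^2/2\qquad(\sigma\downarrow0).$$
Since $h$ has a positive minimum on the unit sphere, (6) shows that $F_0(o,v)>F_0(o,e)$ whenever $\theta(v)\ge\theta_0$, provided $\sigma$ is small. Fix such a $\sigma$. By (6), the only least favorable directions at $o$ are $\pm e$.

**Step 3: reduction to two smooth orbits.** From now on, $z$ is sufficiently close to $o$, and the density of $P$ is sufficiently close to that of $P_0$. By continuity, all least favorable directions are near $\pm e$.

Let $K_e$ be the stabilizer of $e$. For $k\in K_e$, (6) and (7) show that the derivative of $H\mapsto F_0(o,kH)$ at $e$, along any unit vector of $\Gamma$, is at least $c$. By Lemma A.3, the corresponding derivative of $F(z,kH)$ is positive for $k$ near $K_e$ and $H$ near $e$. Integration gives
$$F(z,k(e+w))\ge F(z,ke)\qquad(w\in\Gamma\text{ small}).$$
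Every direction near $e$ has this form. The same reasoning applies at $-e$.

The function $h$ is constant on $K(\pm e)$. By (6), the restriction of $F_0(o,\cdot)$ to these orbits has positive definite Hessian at $\pm e$. Lemma A.3 now gives fixed closed coordinate balls $U_\pm\subset K(\pm e)$ on which $F(z,\cdot)$ is strictly convex, with interior minimizers $\xi_\pm(z)$. We have
$$D(z;P)=\min\{\phi_+(z),\phi_-(z)\},\qquad \phi_\pm(z)=\min_{U_\pm}F(z,\cdot). \tag{8}$$
The functions $\phi_\pm$ are $C^1$. Their gradients are positive multiples of the unit vectors $u_\pm$ pointing from $z$ to $\xi_\pm(z)$.

**Step 4: a median with opposite directions.** Put $E=\mathbb Re\oplus T_e(Ke)$. Let $\Sigma$ be the exponential image of a small closed ball about zero in $E$.

If $D(z;P_0)\ge D(o;P_0)$, then $B_{\pm e}(z)\le0$. The sum $B_e+B_{-e}$ is nonnegative and vanishes precisely on the parallel set of $\gamma$. Thus $z\in\exp(\mathfrak p^e\cap e^\perp)=\exp(E^\perp)$. So $o$ is the unique maximizer of $D(\cdot;P_0)$ on $\Sigma$. For $P$ near $P_0$, a maximizer $z_*$ of $D(\cdot;P)$ on $\Sigma$ is therefore interior and arbitrarily close to $o$.

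By (8), there are $\lambda_\pm\ge0$, not both zero, such that
$$\lambda_+u_++\lambda_-u_-=(\lambda_+-\lambda_-)u_++\lambda_-(u_++u_-) \tag{9}$$
is orthogonal to $T_{z_*}\Sigma$. A multiplier is positive only if its branch attains the minimum in (8).

Parallel transport these vectors to $o$. Then $u_+$ and $-u_-$ are points of the smooth manifold $Ke$ close to $e$. The first term on the right of (9) is nearly parallel to $e$. The second, if nonzero, is nearly tangent to $Ke$ at $e$, and so is nearly orthogonal to the first. Unless both vanish, their sum is nonzero and makes a small angle with $E$. This is impossible, since $T_{z_*}\Sigma$ is close to $E$.

Hence $\lambda_+=\lambda_->0$ and $u_+=-u_-$. The directions $\xi_\pm=\xi_\pm(z_*)$ are opposite at $z_*$, and both are least favorable. The convex function $B_{\xi_+}+B_{\xi_-}$ is minimal at $z_*$. Every point $z\in X$ therefore has $B_{\xi_\pm}(z)\ge B_{\xi_\pm}(z_*)$ for at least one sign. So $z_*$ is a global median.

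**Step 5: moving along the cross-section.** Let $Y_*$ be the cross-section through $z_*$ of the parallel set of the line through $z_*$ with ends $\xi_\pm$. Its dimension is $s(X)-1$. Fix $z\in Y_*$ near $z_*$.

We claim that $\xi\mapsto B_\xi(z)-B_\xi(z_*)$ vanishes, together with its differential along the orbit, at $\xi_\pm$. It vanishes there by the definition of $Y_*$. The stabilizer of $z_*$ acts transitively on each boundary orbit, and for $k$ in this stabilizer,
$$B_{k\xi_\pm}(z)-B_{k\xi_\pm}(z_*)=B_{\xi_\pm}(k^{-1}z)-B_{\xi_\pm}(z_*).$$
By (S3), a maximal flat contains both $z$ and the line through $z_*$. The gradient $\nabla B_{\xi_\pm}(z)$ is tangent to this flat, whereas the stabilizer orbit of $z$ is orthogonal to it. This proves the claim.

It follows that $F(z,\cdot)$ and $F(z_*,\cdot)$ have the same value and differential at $\xi_\pm$ in $U_\pm$. By strict convexity, $\xi_\pm$ still minimize $F(z,\cdot)$ there. Equation (8) gives $D(z;P)=D(z_*;P)$. Thus $\mu_*(P)$ contains an open subset of $Y_*$. Theorem 4.1 gives the matching upper bound. ∎

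### C.3 Proof of Theorem 4.3

Write points as $(y,t)$. Unit Busemann functions have the form
$$B=\langle b,t\rangle+aB_u(y),\qquad a\ge0,\quad a^2+|b|^2=1,\quad u\in\partial Y.$$
Denote the corresponding mass by $F(z;a,b,u)$, and by $F_0$ under $f_0$. These masses are unchanged by positive scaling of $(a,b)$. Let $\iota$ denote geodesic symmetry, on $X$ or on $Y$.

By symmetry, $F_0(o;0,b,u)=1/2$. For $|b|=1$,
$$\partial_aF_0(o;0,b,u)=\int_{\{\langle b,t\rangle=0\}}B_u(y)f_0(y,t)>0. \tag{10}$$
Indeed, $\iota$ preserves the slice and $f_0$. The function $B_u+B_u\circ\iota$ is nonnegative by convexity, and is not identically zero by (S2).

Next let $a>0$. Convexity shows that $\{B\ge0\}$ and its image under $\iota$ cover $X$. Choose $w\perp\nabla B(o)$ with $\operatorname{Hess}B(w,w)>0$. Then $B>0$ at both $\exp_o(\pm\tau w)$ for small $\tau>0$. The two sets thus overlap in an open set, and $F_0(o;a,b,u)>1/2$.

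Use (10) and Lemma A.3 for small $a$, and compactness for the remaining directions. There are $c>0$ and a product $V\times I$ of open balls about $o$ such that, for all nearby densities and all $z\in V\times I$,
$$F(z;a,b,u)\ge F(z;0,\hat b,u)+ca. \tag{11}$$
Here $\hat b=b/|b|$, or any unit vector if $b=0$.

Consequently, on $V\times I$, $D((y,t);P)$ equals the Tukey depth of $t$ under the Euclidean marginal. Everywhere, it is at most that Tukey depth.

For $f_0$, the marginal depth is $1/2$ at zero and is bounded away from $1/2$ outside $I$. Depth is continuous in total variation, so nearby marginals have their Tukey medians in $I$. ∎

### C.4 Proofs of Corollaries 4.4 and 4.5

In the flat and rank-one cases every direction is regular, so Theorem 4.1(2) gives uniqueness. Every other symmetric space is covered by Theorem 4.2, where $s\ge r\ge2$, or by Theorem 4.3. This proves Corollary 4.4.

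For Corollary 4.5, use Step 1 of C.2 with the given $e$ and any $\sigma>0$. Since $h$ is constant on $Ke\cup K(-e)$, inequality (6) makes $\pm e$ the only minimizers there, and both are nondegenerate. Hence (8) holds for the restricted depth. Steps 4 and 5 apply unchanged. They produce an open subset of a cross-section, of dimension at least $r-1$, consisting of maximizers. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Theorem 5.1

Take $V\times I$ from (11), and write observations as $(Y_i,T_i)$. We show that a bounded number of suitably placed observations determines the location of the sample median. The decay of the density gives, uniformly in $t$,
$$P\big(|T-t|\le\lambda(1+\operatorname{dist}(Y,y_0))\big)\le C\lambda. \tag{12}$$

**Step 1: a background sample.** Take $N$ observations. Put $j=\lceil N/2\rceil$, let $t$ be the $j$th smallest height, and set $z_0=(y_0,t)$. Then $t\to t_*$ in probability. Given $t$, the observations below and above it are independent samples from the corresponding conditional laws.

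For a direction $(a,b,u)$, omit the $j$th observation and define $Z(a,b,u)$ as the number of observations in $H^+_{\xi,z_0}$, minus the number in $\{\hat b(T-t)\ge0\}$. By (12), the symmetric differences of these two sets, over all $a\le\lambda$, lie in one set of probability at most $C\lambda$.

On an event of probability tending to one, the conditional expected counting measure is $N(1+o(1))P$ on each side of $t$. Thus (11) gives
$$\mathbb E[Z(a,b,u)\mid t]\ge cNa.$$

Horoballs form a VC class on spaces of noncompact type [10, Section 8]. This also applies to $Y\times\mathbb R$, whose Busemann functions are restrictions of those on $Y\times\mathbb H^2$. For a fixed VC-type class with envelope $G$, the expected supremum of the centered sums over $N$ observations is at most $C\sqrt{N\,\mathbb EG^2}$ [17, Theorem 2.14.1]. Applying this to both conditional samples gives
$$\mathbb E\Big[\sup_{a\le\lambda}\big|Z-\mathbb E[Z\mid t]\big|\ \Big|\ t\Big]\le C\sqrt{N\lambda}.$$

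Split the directions into $a\le L/N$ and the ranges $2^iL/N<a\le2^{i+1}L/N$. Markov's inequality yields
$$\Pr(\inf Z<-L)\le CL^{-1/2}\Big(1+\sum_{i\ge0}2^{-i/2}\Big)+o(1).$$
Choose a large integer $L$ and, using (12), a small $\delta>0$. For large $N$ and any $n\ge N$, the following hold together with probability at least $1/2$.

- (i) $t\in I$.
- (ii) Every $H^+_{\xi,z_0}$ contains at least $N/2-1-L$ background observations.
- (iii) Only the $j$th observation satisfies $|T-t|\le(\delta/n)\big(1+2\operatorname{dist}(Y,y_0)/\rho\big)$.

**Step 2: adding a cluster.** In $T_{y_0}Y\times\mathbb R$, choose $d+1$ small disjoint open balls about the vertices of a regular simplex centered at zero. Require that they lie in $\{|w|<\rho/2,\ |\tau|<\delta\}$, and that every closed linear halfspace contains one of them. Map them into $X$ by
$$(w,\tau)\mapsto(\exp_{y_0}w,\ t+\tau/n).$$
Each image has probability at least $c/n$.

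Put $m=(d+1)(L+3)$ and $n=N+m$. Suppose that $L+3$ new observations fall in each image. By convexity, every $H^+_{\xi,z_0}$ contains the exponential image of a tangent halfspace, and hence one whole group. By (ii),
$$nD(z_0;P_n)\ge N/2+2.$$

Now let $z=(y,t')$ with $\operatorname{dist}(y,y_0)\ge\rho$. Suppose $t'\ge t$; the other case is symmetric. Let $u$ be the endpoint of the ray from $y$ through $y_0$, so that $B_u(y_0)\le B_u(y)-\rho$. Consider the horoball complement through $z$ given by
$$T-t'+\frac{2\delta}{\rho n}\big(B_u(Y)-B_u(y)\big)\ge0.$$
It contains no cluster observation. By (iii), it contains no background observation below height $t$. Hence $nD(z;P_n)\le N/2+1$. All sample medians therefore lie in $B(y_0,\rho)\times\mathbb R$.

**Step 3: the probability of a cluster.** For each $m$-element set $J\subset\{1,\dots,n\}$, let $E_J$ be the event just described, with $J$ as the cluster. Then $\Pr(E_J)\ge\frac12(c/n)^m$.

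On $E_J$, the cluster and the background median occupy the height ranks $j,\dots,j+m$. So at most $m+1$ of the events $E_J$ can occur simultaneously. It follows that
$$\Pr\Big(\bigcup_JE_J\Big)\ge\frac1{2(m+1)}\binom nm\Big(\frac cn\Big)^m,$$
which has a positive limit. Applying this to two balls with disjoint closures rules out convergence of any selection to a point. ∎

### D.2 Proof of Theorem 5.2

Let $e_1,\dots,e_r$ be the unit generators of the extreme rays of $\mathfrak c$. Choose $\rho>0$ with $4\rho<\min_{|v|=1}h(v)$.

**Step 1: a perturbation invisible at the chamber vertices.** By the Harish-Chandra isomorphism [8, Chapter II, Section 5], every Weyl-invariant polynomial $p$ on $\mathfrak a$ corresponds to an invariant differential operator $L_p$ satisfying
$$L_pe^{\langle\lambda,\varpi\rangle}=p(\lambda-\lambda_0)\,e^{\langle\lambda,\varpi\rangle},\qquad\lambda_0=\tfrac12\sum_\alpha m_\alpha\alpha.$$
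Since $r\ge2$, some nonzero polynomial vanishes on all the lines $\mathbb Re_j-\lambda_0$. Let $p$ be the product of its Weyl translates. Then $L_p\ne0$, and $L_p$ annihilates $e^{\tau B_{ke_j}}$ for all $\tau$, $k$ and $j$.

Let $g$ be a nonzero real or imaginary part of $L_p^{\mathsf T}\varphi$, where $L_p^{\mathsf T}$ is the formal transpose and $\varphi\in C_c^\infty(B(o,\rho))$. The pushforward of $g\,d\mathrm{vol}$ under $B_{ke_j}$ has compact support and zero Laplace transform. It is therefore zero, and in particular $\int g=0$.

For unit $H\in\mathfrak c$, write $\theta(H)=\min_j|H-e_j|$. By Lemma A.3,
$$|S_g(k,H,t)|\le C\theta(H),\qquad S_g(k,H,t)=0\ \text{ if }|t|\ge\rho. \tag{13}$$
For small $\epsilon>0$, the measure $Q=\mathcal N(o,1)+\epsilon g\,d\mathrm{vol}$ is a probability measure with a smooth positive density.

**Step 2: the affected directions do not determine the depth.** Fix $z$ and $k$. Under $\mathcal N(o,1)$, (1) gives $F(z,kH)=\Phi(\ell(H))$ for unit $H\in\mathfrak c$, where
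$$\ell(H)=\tfrac12h(H)-B_{kH}(z)$$
is linear on $\mathfrak c$. Suppose the perturbation changes this mass. By (13), $|B_{kH}(z)|<\rho$, so $\ell(H)$ lies in a fixed compact subset of $(0,\infty)$.

Write $H=\sum_jc_je_j$ with $c_j\ge0$. The largest coefficient is at least $1/r$, and $\theta(H)$ is at most twice the sum of the others. Therefore
$$\Big(\sum_jc_j\Big)^2-1=\sum_{i\ne j}c_ic_j\big(1-\langle e_i,e_j\rangle\big)\ge c\,\theta(H).$$
It follows that $\min_j\ell(e_j)\le\ell(H)/\sum_jc_j\le\ell(H)-c\,\theta(H)$, and hence
$$F(z,kH)\ge\min_jF(z,ke_j)+c\,\theta(H).$$
The constant is independent of $z$, $k$ and $H$.

By (13), for small $\epsilon$ the perturbed mass in direction $kH$ is still at least $\min_jF(z,ke_j)$. The masses in the directions $ke_j$ are unchanged. For both measures, the infimum defining the depth can thus be restricted to directions where their masses agree. The two depth functions are equal. ∎
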